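\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsthm,amssymb,amsmath,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\diag}{\operatorname{diag}}

\title{Heavy Traffic in a Two-Layered Network with General Job Sizes and Any Number of Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of thread-pools with Markovian routing whose active threads share one CPU. Its heavy-traffic limit was described by Vlasiou, Zhang, Zwart and van der Mei for exponential job sizes and one bottleneck. We determine the limit for all job-size distributions with finite variance, lattice ones included, and for every sequence of pool sizes, after passing to a subsequence if necessary. The system starts empty and the arrivals satisfy a functional central limit theorem. In the limit, the active threads are always a function of the CPU workload. The buffers need not be: the limit lives on a line segment joined to an orthant that has one dimension per bottleneck. For Poisson arrivals we also obtain the limits of the stationary population, of the sojourn time distribution and of their means. This proves the sojourn time formula that was proposed for general job sizes and one bottleneck, and gives its replacement for several. As applications, we show that one extra thread can change the leading order of the mean sojourn time, and we solve the static dimensioning problem asymptotically under a thread budget.
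\end{abstract}

\section{Introduction}

An application server splits a request into stages and gives each stage a pool of threads. A request waits when the pool it needs is exhausted, and all active threads compete for the same processor. The operator chooses the pool sizes and would like to know what this choice does to response times. Models of this interplay between software and hardware are called layered; see \cite{Mei,Rolia} for background.

Vlasiou, Zhang, Zwart and van der Mei \cite{VZZM} studied the following such model. Jobs travel through a network of many-server nodes, and the busy servers of all nodes share a CPU by processor sharing (PS). For exponential job sizes and a unique bottleneck, they state that in heavy traffic the population is a function of the CPU workload. This property is called state-space collapse (SSC). They propose a formula for the mean sojourn time under general job sizes and support it by simulation. They leave open its proof, the case of several bottlenecks, and the dimensioning of the pools.

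More is known for a single node, the limited processor sharing queue. Zhang, Dai and Zwart \cite{ZDZ} prove a diffusion limit for atomless job sizes with more than four moments, and Zhang and Zwart \cite{ZZ} use it to justify the approximation of Avi-Itzhak and Halfin \cite{AH}. For ordinary PS the diffusion limit is due to Gromoll \cite{Gromoll}. Lambert, Simatos and Zwart \cite{LSZ} obtain the queue-length limit under a second moment when arrivals are Poisson. The closest network result is that of Aveklouris {\em et al.} \cite{AVZZ}, who prove SSC for two nodes and one bottleneck, in a variant where each node serves one job at a time. They leave aside general job sizes with many jobs in service. One obstacle there is the long-time behavior of many-server fluid models, which is delicate even for one node \cite{AKKR}.

The present paper gives the heavy-traffic limit of the network of \cite{VZZM} for arbitrary pool sizes and job sizes of finite variance, starting from an empty system (Theorem~\ref{thm:main}). Below a critical workload the buffers are negligible. Above it, the excess work moves between the buffers of the bottlenecks as a reflected process with a singular reflection matrix. For Poisson arrivals the limit extends to the steady state, to sojourn times and to means (Theorem~\ref{thm:steady}).

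The notion of bottleneck that emerges is much finer than the one in \cite{VZZM}. Let the load be $1-1/n$ and the pools be of order $n$. A node is then a bottleneck exactly when its surplus of threads, relative to the tightest pool, stays \emph{bounded}. For Poisson arrivals and non-deterministic sizes, SSC holds if and only if there is one such node. Ties are not exceptional: making the pools proportional to the loads and rounding to integers makes every node a bottleneck.

Our main tool is a maximum principle, which says that on fluid scale a pool cannot make a flow burstier. We use it to show that all fluid limits taken inside the diffusion time scale are already invariant, so no Lyapunov function is needed. Several other ingredients are borrowed. Shifted fluid limits come from Bramson \cite{Bramson}, and the service clock is the classical time change for PS (see \cite{LSZ} for its history). Singular reflection matrices occur in closed networks \cite{CM} and in generalized processor sharing \cite{RR}. With two bottlenecks our reflection problem is the one solved in \cite{BKR}. The interchange of limits uses a coupling, as in \cite{ZZ}.

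Section~\ref{sec:model} defines the model and Section~\ref{sec:fluid} contains the fluid analysis. The process limit is proved in Section~\ref{sec:ssc} and the steady-state results in Section~\ref{sec:steady}. Section~\ref{sec:dim} treats dimensioning, and Section~\ref{sec:end} concludes.

\section{Model description}\label{sec:model}

Vectors are columns, and their products and quotients are taken componentwise. We write $e$ for the vector of ones, $e_i$ for the unit vectors, and $|x|=e^Tx$ for $x\ge0$. For a measure $H$ we put $H*f(s)=\int f(s-u)H(du)$.

There are $J$ nodes. Node $i$ has $K_i\in\{1,2,\dots,\infty\}$ threads and a first-come-first-served buffer. Let $Z_i$ and $Q_i$ be its numbers of jobs in service and waiting, and let $X=Z+Q$. No thread idles while a job waits for it, so $Q_i>0$ implies $Z_i=K_i$. Each job in service is processed at rate $1/|Z|$. Simultaneous events are handled in the order in which the jobs entered the network.

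A visit to node $i$ requires an amount of work with distribution $G_i$ on $(0,\infty)$. It has tail $G_i^c$, mean $\beta_i=1/\mu_i$ and second moment $\beta_i^{(2)}<\infty$. Afterwards the job moves according to a substochastic matrix $P$ of spectral radius less than one. Requirements, routing decisions and the external arrival process are independent. The order of service does not look at future requirements or routes. We therefore get the same law whether these are attached to the jobs or drawn from i.i.d.\ sequences attached to the nodes, and we use both constructions.

Fix nominal arrival rates $\lambda\ge0$. Put $\gamma=(I-P^T)^{-1}\lambda$ and $\rho=\beta\gamma$, and assume that $\gamma>0$ and $|\rho|=1$. The mean remaining work of a job waiting at node $i$ is $\tau_i$, where $\tau=(I-P)^{-1}\beta$, and $\tau^T\lambda=1$. The total requirement $S$ of a job that enters at node $i$ with probability $\lambda_i/|\lambda|$ satisfies $\E[S]=1/|\lambda|$ and
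\begin{equation}\label{eq:m}
m:=\frac{\E[S^2]}{2\E[S]}=\tfrac12\gamma^T\beta^{(2)}+\rho^TP\tau .
\end{equation}

We consider systems indexed by $n\to\infty$, with $P$ and the $G_i$ fixed, and write $\hat f^n(t)=f^n(n^2t)/n$. Unless they are said to be stationary, the systems start empty. The external arrival processes $E^n$ have $E^n(0)=0$ and satisfy
\begin{equation}\label{eq:fclt}
\big(E^n(n^2t)-\lambda n^2t\big)/n\Rightarrow E^*(t)
\end{equation}
as processes, where $E^*$ is continuous. This allows rates that vary on the diffusion scale. By the \emph{Poisson case} we mean independent Poisson streams with rates $(1-1/n)\lambda_i$, so that the load is $1-1/n$.

Let $k^n=\min_iK_i^n/\rho_i$. We assume that
\begin{equation}\label{eq:pools}
\frac{k^n}{n}\to\kappa\in[0,\infty]
\quad\text{and, if $\kappa<\infty$,}\quad
\delta_i^n:=n\Big(\frac{K_i^n}{\rho_ik^n}-1\Big)\to\delta_i\in[0,\infty].
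\end{equation}
Every sequence of pool sizes has a subsequence with this property. The critical workload is $w^*=\kappa m$.

\begin{defn}[Bottleneck]
Let $\kappa<\infty$. Node $i$ is a bottleneck if $\delta_i<\infty$. The set of bottlenecks is $\cB$ and its complement is $\cN$.
\end{defn}

The set $\cB$ is nonempty because $\min_i\delta_i^n=0$. If $0<\kappa<\infty$, then $i\in\cB$ exactly when the surplus $K_i^n-\rho_ik^n$ is bounded.

We now derive a balance equation. Let $A_i$, $B_i$ and $D_i$ count the arrivals, service starts and completions at node $i$, so that $Q=A-B$ and $Z=B-D$. Let $Z_i(t,x)$ be the number of services in progress with residual requirement above $x$, and $U_i(t)=\int_0^\infty Z_i(t,x)\,dx$. Let $T_i$ be the CPU time given to node $i$ and $Y(t)=t-|T(t)|$ the idle time. Write $v_{i,k}$ for the $k$th requirement started at node $i$, and $\tilde v_i(k)=\sum_{l\le k}(v_{i,l}-\beta_i)$. Write $\tilde\Phi_j(k)$ for the centered vector of routing counts of the first $k$ completions at node $j$. Then
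\[
B=\mu\big(T+U-\tilde v(B)\big),\qquad A=E+P^TD+\textstyle\sum_j\tilde\Phi_j(D_j).
\]
Substituting in $Q=A-B$ and using $t=Y+|T|$ gives
\begin{equation}\label{eq:balance}
Q=\psi-M(T/\rho),\qquad \psi:=\xi+\lambda Y-(I-P^T)(\mu U)-P^TZ,
\end{equation}
where
\[
M=(I-P^T)\diag(\gamma)-\lambda\rho^T,\qquad
\xi=E-\lambda t+\textstyle\sum_j\tilde\Phi_j(D_j)+(I-P^T)(\mu\tilde v(B)).
\]
We have $Me=0$, $\tau^TM=0$, and $-M_{ij}=p_{ji}\gamma_j+\lambda_i\rho_j$ for $i\ne j$. Thus $-M$ generates a Markov chain with invariant measure $\tau$. This chain is irreducible, since it can follow a route backwards to an entry node and jump from there to any node.

We define the workload as $W=\tau^TQ+|U|+(P\tau)^TZ$. Multiplying \eqref{eq:balance} by $\tau^T$ gives $W=\tau^T\xi+Y$. Since $Y$ increases only when $W=0$, the process $W$ is the one-dimensional reflection of $\tau^T\xi$.

\noindent{\bf Example:} Our running example is the tandem with $\lambda=(1,0)^T$, $p_{12}=1$, no feedback, and $\beta_1=\beta_2=1/2$. Here $\rho=(\frac12,\frac12)^T$ and $\tau=(1,\frac12)^T$. Take $K_1^n=\lfloor\kappa n/2\rfloor$ and $K_2^n=K_1^n+d$, with $0<\kappa<\infty$ and $d$ a fixed integer. Both nodes are bottlenecks, and $\delta_2-\delta_1=2d/\kappa$.

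\section{Fluid analysis and invariant points}\label{sec:fluid}

In this section we assume that $K_i^n\le c_0n$ for a constant $c_0$. The restriction is removed in the proof of Theorem~\ref{thm:main}. We begin with the CPU layer.

\begin{lem}\label{lem:cpu}
We have $(\hat\xi^n,\hat W^n,\hat Y^n)\Rightarrow(\xi^*,W^*,Y^*)$, where $W^*=\tau^T\xi^*+Y^*$ is the reflection of $\tau^T\xi^*$. The process $\xi^*$ is the sum of $E^*$ and an independent driftless Brownian motion with covariance matrix
\begin{equation}\label{eq:cov}
\sum_j\gamma_j\big(\diag(p_j)-p_jp_j^T\big)+(I-P^T)\diag\big(\gamma\mu^2(\beta^{(2)}-\beta^2)\big)(I-P),
\end{equation}
where $p_j=P^Te_j$. On bounded intervals, $\sup|\hat Q^n|$ is tight and $T^n(n^2t)/n^2\to\rho t$ uniformly in probability.
\end{lem}

\begin{proof}
Fix a horizon $n^2t_0$. By the law of large numbers there is a constant $c_1$ such that, with probability tending to one, the jobs arriving before the horizon make at most $c_1n^2$ visits. By \eqref{eq:fclt} and Donsker's theorem, $\xi^n=O_P(n)$ uniformly. The same then holds for $W^n$, $Y^n$, $Q^n$ and $U^n$. The kernel of $M$ is spanned by $e$, so \eqref{eq:balance} and $|T^n|=t-Y^n$ give $T^n(t)=\rho t+O_P(n)$. Hence $B^n(t)$ and $D^n(t)$ equal $\gamma t+O_P(n)$. The random time change theorem and continuity of the reflection map complete the proof.
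\end{proof}

Our goal is to show that the workload determines the active threads, however many bottlenecks there are.

\begin{prop}[Collapse of the active threads]\label{prop:collapse}
Put $z^n=(\hat W^n\wedge w^*)/m$. For every $t_0$, the following tend to zero in probability, uniformly in $t\le t_0$ and $x\ge0$:
\[
\hat Z_i^n(t,x)-z^n(t)\gamma_i\int_x^\infty G_i^c(u)\,du,\qquad
\hat U_i^n(t)-\tfrac12z^n(t)\gamma_i\beta_i^{(2)},\qquad
\tau^T\hat Q^n(t)-(\hat W^n(t)-w^*)^+.
\]
\end{prop}

\subsection{Fluid limits on the service clock}

Fix $t_0$ and switch off the external arrivals at time $n^2(t_0+1)$. By a subsequence argument we may assume that $K_i^n/n\to\kappa_i$, so that $\kappa=\min_i\kappa_i/\rho_i$. The \emph{service clock} is
\[
\Theta(t)=\int_0^t\frac{1\{|Z(u)|>0\}}{|Z(u)|}\,du .
\]
A service of size $v$ that starts at clock reading $u$ ends at reading $u+v$. Square brackets refer to this clock: $B_i[s]$ is the value of $B_i$ after all events with reading at most $s$, and similarly for the other processes. These are defined for all $s\in\R$ and vanish for $s<0$.

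\begin{lem}\label{lem:good}
For each $\varepsilon>0$ there are constants $c,c_1$ and events $\Omega^n$, with $\liminf\pr(\Omega^n)\ge1-\varepsilon$, such that the following hold along every sequence of outcomes $\omega^n\in\Omega^n$ and for every fixed $R$.
\begin{itemize}
\item[(a)] There are at most $c_1n^2$ visits in total, and $\sup|Q^n|=O(n)$.
\item[(b)] The increments of $E^n(t)-\lambda t$ and $Y^n(t)$ over subintervals of $[0,n^2(t_0+1)]$ of length at most $Rn$ are uniformly $o(n)$.
\item[(c)] Over blocks of at most $Rn$ consecutive indices $k\le c_1n^2$, the increments of $\tilde\Phi_j$ and the sums of $1\{v_{i,k}>x\}-G_i^c(x)$ are $o(n)$, uniformly in the block and in $x$.
\item[(d)] For large $n$, $B_i^n[s]-B_i^n[s-1]\le cn$ for all $s$.
\item[(e)] Let $\Gamma^n(R)$ be the supremum over time of the sum of the full requirements of the services in progress whose full requirement exceeds $R$. Then $\lim_{R\to\infty}\limsup_n\Gamma^n(R)/n=0$.
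\end{itemize}
\end{lem}

\begin{proof}
We verify the statements in probability. A diagonal choice of tolerances then gives $\Omega^n$. Parts (a) and (b) follow from Lemma~\ref{lem:cpu} and \eqref{eq:fclt}, since the population cannot grow after the arrivals stop. Part (c) follows from the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities and a union bound over $O(n^3)$ blocks.

For (d), choose $h>0$ with $G_i^c(h)\ge1/2$ for all $i$. If more than $4c_0n$ services started at node $i$ in $(s-h,s]$, then by (c) at least $2c_0n-o(n)$ would be in progress at $s$. This is impossible, so $c=4c_0\lceil1/h\rceil$ works.

For (e), fix a node and let $\pi_l$ be the probability that a requirement lies in $(2^{l-1},2^l]$. Then $\sum_l4^l\pi_l<\infty$. Cut the indices $k\le c_1n^2$ into blocks of length $\lceil cn2^l\rceil$, and let $N_l$ be the largest number of such requirements in one block. By (d), those in progress at any one time lie in at most two blocks. The node therefore contributes at most $2\sum_{l>l_0}2^lN_l$ to $\Gamma^n(2^{l_0})$. Bounding a maximum by a sum in $\E[N_l]\le\log\E[\exp N_l]$ gives
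\[
\E[N_l]\le\log\Big(1+\frac{c_1n}{c2^l}\Big)+2\lceil cn2^l\rceil\pi_l .
\]
Fix $\eta\in(0,1)$. Since $n^2G_i^c(\eta n/2)\to0$, with probability tending to one $N_l=0$ for all $l$ with $2^l>\eta n$. The other terms of the sum have total expectation at most
\[
Cn\Big(\eta\log(2/\eta)+\sum_{l>l_0}4^l\pi_l\Big).
\]
Apply Markov's inequality and let $n\to\infty$, then $\eta\to0$, then $l_0\to\infty$.
\end{proof}

From here on we fix a sequence $\omega^n\in\Omega^n$, so the argument is deterministic. First, uniformly in $s\in\R$ and $x\ge0$,
\begin{equation}\label{eq:lln}
Z_i^n[s,x]=\int_{u\le s}G_i^c(x+s-u)\,dB_i^n[u]+o(n)
=\int_{v>x}\big(B_i^n[s]-B_i^n[s+x-v]\big)G_i(dv)+o(n).
\end{equation}
Indeed, services started by $s-R$ make a negligible contribution for large $R$, to the left side by (e) and to the integral by (d). The others form a block of at most $c\lceil R\rceil n$ indices. Service $k$, started at $u_k$, is counted when $v_{i,k}>x+s-u_k$, and these thresholds are monotone in $k$. Split the block into at most $1+1/\eta$ runs, on each of which the value of $G_i^c$ at the threshold varies by at most $\eta$. Applying (c) at the two extreme thresholds of each run leaves an error of at most $\eta c\lceil R\rceil n+o(n)$. This proves \eqref{eq:lln}. For $x=0$ it says that $D_i^n=G_i*B_i^n+o(n)$.

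Second, the CPU is busy for a time $\int_u^s|Z^n[r]|\,dr$ while the clock is in $(u,s]$. If $s-u$ is bounded, this is $O(n)$, and by (b) the accompanying idle time before the switch-off is $o(n)$. By (b) and (c), uniformly over such windows,
\begin{equation}\label{eq:flown}
A^n[s]-A^n[u]\le\lambda\int_u^s|Z^n[r]|\,dr+P^T\big(D^n[s]-D^n[u]\big)+o(n).
\end{equation}
Equality holds for windows that end before the switch-off.

Now choose any \emph{centers} $s_n\in\R$. Consider $A^n[s_n+\cdot]$, $B^n[s_n+\cdot]$ and $D^n[s_n+\cdot]$, subtract $B^n[s_n]$ from each, and divide by $n$. By (a), (d) and Helly's theorem, a subsequence converges at every point of $\R$. We call the limit $(\bar A,\bar B,\bar D)$ a \emph{fluid limit}, and put $\bar Q=\bar A-\bar B$ and $\bar Z=\bar B-\bar D$. Then $\bar Q$ is bounded and nonnegative, and at every point
\begin{gather}
\bar D_i=G_i*\bar B_i,\qquad \bar Z_i\le\kappa_i,\qquad \bar Q_i(s)>0\ \Longrightarrow\ \bar Z_i(s)=\kappa_i,\label{eq:f1}\\
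d\bar A\le\lambda|\bar Z|\,ds+P^Td\bar D.\label{eq:f2}
\end{gather}
We call the fluid limit \emph{interior} if $s_n\le\Theta^n(n^2t_0)$. In that case \eqref{eq:f2} is an equality, because $\Theta^n(n^2(t_0+1))-\Theta^n(n^2t_0)\to\infty$ by (b).

\subsection{A maximum principle}

We use the Choquet--Deny theorem \cite[Ch.~XI]{Feller}. It states that bounded measurable solutions of $f=H*f$ are a.e.\ constant if the distribution $H$ is nonlattice, and constant on $\mathbb Z$ if $H$ is concentrated on the integers with span one.

\begin{lem}\label{lem:cd}
Let $H$ be a distribution on $(0,\infty)$ with finite mean, and let $f$ be bounded and measurable with $f\le H*f$.
\begin{itemize}
\item[(i)] If $H$ is nonlattice, there is a constant $\ell$ such that $f\le\ell$ a.e.\ and $R^{-1}\int_{-R}^0f\to\ell$ as $R\to\infty$.
\item[(ii)] If $H$ has span one, there is a constant $\ell$ such that $f\le\ell$ on $\mathbb Z$ and $f(-k)\to\ell$ as $k\to\infty$.
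\end{itemize}
\end{lem}

\begin{proof}
The function $g=H*f-f\ge0$ is integrable, because its integral over any interval is at most $2\|f\|_\infty$ times the mean of $H$. The functions $H^{*k}*f$ increase to a bounded solution of the convolution equation, hence a.e.\ to a constant $\ell$. Thus $\ell-f=\sum_{k\ge0}H^{*k}*g$ a.e. The renewal measure gives bounded mass to unit intervals, so
\[
0\le\int_{s-1}^s(\ell-f)\le C\int_{-\infty}^sg\to0\qquad(s\to-\infty).
\]
For (ii), replace the integrals by sums.
\end{proof}

We measure the largest bursts in the whole history of the system by
\[
a_i(h)=\limsup_n\sup_s\frac{A_i^n[s+h]-A_i^n[s]}{n},\qquad
b_i(h)=\limsup_n\sup_s\frac{B_i^n[s+h]-B_i^n[s]}{n}.
\]
Both are finite by (d) and \eqref{eq:flown}.

\begin{lem}[Maximum principle]\label{lem:max}
We have $b_i(h)\le a_i(h')$ whenever $0<h<h'$ and, if $G_i$ is lattice, $h'$ is smaller than its span.
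\end{lem}

\begin{proof}
We drop the index $i$ and write $a=a(h)$. For a fluid limit, set $y(s)=\bar B(s+h)-\bar B(s)$ and $f=(y-a)^+$. If $\bar Q(s)=0$, then $y(s)\le\bar A(s+h)-\bar A(s)\le a$. If $\bar Q(s)>0$, then $\bar Z(s+h)\le\bar Z(s)$, so $y(s)\le\bar D(s+h)-\bar D(s)=G*y(s)$. In both cases $f(s)\le G*f(s)$. Let $\ell\ge0$ be the constant of Lemma~\ref{lem:cd}.

\emph{Nonlattice case.} Suppose that $\ell>0$. Then $y\ge(a+\ell)f/\ell$ a.e., so the average of $y$ over $[-R,0]$ is at least $a+\ell-o(1)$. Since $\bar Q$ is bounded, this average differs by $o(1)$ from that of $\bar A(s+h)-\bar A(s)$, which is at most $a$. Hence $\ell=0$, and $y\le a(h)$ a.e.\ in every fluid limit.

Now choose a fluid limit with $\bar B(h)-\bar B(0)=b(h)$. For all $s\in[h-h',0]$ we have $b(h)\le\bar B(s+h')-\bar B(s)$. For almost all of them the right side is at most $a(h')$.

\emph{Lattice case.} Here a busy pool can sustain a periodic flow, so we must use the fact that the system started empty. Take the span as the unit of the clock, so that $h<1$. Let $\Lambda^n(s)$ count the services in progress at $s+h$ that started in $\bigcup_{k\ge0}(s-k,s-k+h]$. Starts and completions have the same phase modulo one, so
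\[
\Lambda^n(s)-\Lambda^n(s-1)=Z^n[s+h]-Z^n[s].
\]
A service started in the $k$th interval is counted exactly when its requirement exceeds $k$. By (c), (d) and (e), uniformly in $s$,
\[
\Lambda^n(s)=\sum_{k\ge0}G^c(k)\big(B^n[s-k+h]-B^n[s-k]\big)+o(n).
\]
Put $\varphi=\limsup_n\max_s\Lambda^n(s)/n$. Every fluid limit then satisfies $\sum_kG^c(k)y(s-k)\le\varphi$ for all $s$. Note that $G^c(0)=1$ and $\sum_kG^c(k)=\beta$. If $\ell>0$, then $y(-k)\to a+\ell$, and letting $s\to-\infty$ through the integers gives
\begin{equation}\label{eq:phase}
\beta(a+\ell)\le\varphi .
\end{equation}

The integer-valued function $\Lambda^n$ is bounded and vanishes far in the past. Unless it is identically zero, it has a maximizer $s_n$ with $\Lambda^n(s_n)>\Lambda^n(s_n-1)$. Then $Z^n[s_n]<K^n$, and so $Q^n[s_n]=0$. If $\varphi>0$, take a fluid limit with these centers along a subsequence that realizes $\varphi$. It has $y(0)\le a$ and $y\le a+\ell$ on $\mathbb Z$, so
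\[
\varphi=\sum_kG^c(k)y(-k)\le\beta(a+\ell)-\ell .
\]
By \eqref{eq:phase} this forces $\ell=0$. Therefore $\varphi\le\beta a$. But then \eqref{eq:phase} excludes $\ell>0$ in \emph{every} fluid limit. Thus $y(0)\le a$ always, which gives $b(h)\le a(h)\le a(h')$.
\end{proof}

\begin{lem}\label{lem:rate}
In every fluid limit, $\bar A_i$ and $\bar B_i$ are Lipschitz with constant $\gamma_i\kappa$, and $|\bar Z|\le\kappa$.
\end{lem}

\begin{proof}
Let $z_{\max}=\limsup_n\sup_s|Z^n[s]|/n$. By \eqref{eq:lln} and \eqref{eq:flown}, $a(h)\le\lambda z_{\max}h+P^Tb(h)$. For small $h$, Lemma~\ref{lem:max} gives
\[
b(h+)\le a(h+)\le\lambda z_{\max}h+P^Tb(h+).
\]
Hence $b(h)$ and $a(h)$ are at most $\gamma z_{\max}h$. So $\bar B_i$ has a density $r_i\le\gamma_iz_{\max}$, and \eqref{eq:f1} gives
\begin{equation}\label{eq:Zr}
\bar Z_i(s)=\int_0^\infty G_i^c(u)\,r_i(s-u)\,du\le\rho_iz_{\max}.
\end{equation}
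Some fluid limit has $|\bar Z(0)|=z_{\max}$. As $|\rho|=1$, it has $\rho_iz_{\max}=\bar Z_i(0)\le\kappa_i$ for every $i$. Thus $z_{\max}\le\kappa$.
\end{proof}

\subsection{Convergence to invariant points}

\begin{prop}\label{prop:inv}
For every interior fluid limit there is a constant $z\in[0,\kappa]$ such that $\bar B(s)=\gamma zs$ for all $s$. If $\bar Q$ is not identically zero, then $z=\kappa$.
\end{prop}

\begin{proof}
If $\bar Q_i(s)>0$, then $\bar Z_i(s)=\kappa_i\ge\rho_i\kappa$. Since $r_i\le\gamma_i\kappa$, the equality in \eqref{eq:Zr} forces $r_i=\gamma_i\kappa$ a.e.\ in a left neighborhood of $s$. So $r_i=\gamma_i\kappa\ge\bar A_i'$ a.e.\ on the open set $\{\bar Q_i>0\}$. On its complement, $\bar Q_i'=0$ a.e. Therefore $\bar Q_i$ is nonincreasing, and a.e.
\[
r_i\ge\bar A_i'=\lambda_i|\bar Z|+\sum_jp_{ji}\,G_j*r_j .
\]
Iterate this inequality. The remainder vanishes because $r$ is bounded and $P^k\to0$. We obtain $r_i\ge\nu_i*|\bar Z|$, where $\nu_i(du)$ is $|\lambda|$ times the mean number of visits to node $i$ that a job begins with attained service in $du$. The measure $\nu_i$ has mass $\gamma_i$. Moreover, $\sum_i\int_{[0,u]}G_i^c(u-v)\nu_i(dv)=|\lambda|\pr(S>u)$, which is the density of a distribution $H$ with mean $m$. By \eqref{eq:Zr},
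\[
|\bar Z|\ge H*|\bar Z|.
\]

If $\bar Q\equiv0$, these inequalities are equalities. The continuous function $|\bar Z|$ is then a constant $z$ by the Choquet--Deny theorem, and $r=\gamma z$.

Otherwise some $\bar Q_i$ is positive on a left half-line, and $r_i=\gamma_i\kappa$ there. Since $\bar Q$ and $\bar Z$ are bounded, equality in \eqref{eq:f2} gives
\[
\bar B(0)-\bar B(-R)=\gamma\int_{-R}^0|\bar Z|+O(1).
\]
So the averages of $|\bar Z|$ over $[-R,0]$ tend to $\kappa$. Lemma~\ref{lem:cd}, applied to $-|\bar Z|$, shows that $|\bar Z|\ge\kappa$. Hence $\gamma\kappa\le r\le\gamma\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
It suffices to prove uniform convergence along each sequence $\omega^n\in\Omega^n$. Take any times $t_n\le t_0$. All three differences vanish when the system is empty, so assume that it is not. The state at time $n^2t_n$ is then the state at clock reading $s_n=\Theta^n(n^2t_n)$.

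Pass to a fluid limit with these centers. It is linear by Proposition~\ref{prop:inv}, so the monotone functions defining $\bar B$ converge locally uniformly. By \eqref{eq:lln}, (d) and dominated convergence, $\hat Z_i^n(t_n,x)\to z\gamma_i\int_x^\infty G_i^c$ uniformly in $x$. Integrating over $x$ and using (e) gives $\hat U_i^n(t_n)\to z\gamma_i\beta_i^{(2)}/2$. By \eqref{eq:m},
\[
\hat W^n(t_n)\to\tau^T\bar Q(0)+mz .
\]
Since $z\le\kappa$, with equality if $\bar Q(0)\neq0$, we get $z^n(t_n)\to z$, and all three differences tend to zero. Every subsequence has a further subsequence of this kind, which proves the claim.
\end{proof}

\section{State-space collapse in heavy traffic}\label{sec:ssc}

It remains to find how the excess $(W^*-w^*)^+$ is divided among the buffers. We use some standard facts about irreducible finite Markov chains. Let $\cA$ be a nonempty set of nodes with complement $\cO$. Then $M_{\cO\cO}$ has a nonnegative inverse. The matrix
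\[
M^\cA=M_{\cA\cA}-M_{\cA\cO}M_{\cO\cO}^{-1}M_{\cO\cA}
\]
is minus the generator of the chain watched on $\cA$, which is irreducible with invariant measure $\tau_\cA$. The map $\Psi^\cA x=x_\cA-M_{\cA\cO}M_{\cO\cO}^{-1}x_\cO$ satisfies
\begin{equation}\label{eq:schur}
\Psi^\cA Mx=M^\cA x_\cA,\qquad \tau_\cA^T\Psi^\cA x=\tau^Tx .
\end{equation}
For $\kappa<\infty$, put $\zeta(t)=\Psi^\cB\xi^*(t)-M^\cB\delta_\cB\,t$.

\begin{defn}[Buffer process]\label{def:Q}
For $\kappa<\infty$, the buffer process is a continuous path $Q^*\ge0$ with $Q^*_\cN=0$ and $\tau^TQ^*=(W^*-w^*)^+$, such that on every compact interval $[u,u']\subset\{W^*>w^*\}$,
\begin{equation}\label{eq:sp}
Q^*_\cB(t)=Q^*_\cB(u)+\zeta(t)-\zeta(u)+M^\cB L(t).
\end{equation}
Here $L$ is continuous and nondecreasing, $L(u)=0$, and $L_i$ increases only when $Q_i^*=0$. For $\kappa=\infty$ we set $Q^*=0$.
\end{defn}

The matrix $M^\cB$ is singular. However, while one coordinate $j$ is positive, $L_j$ is constant, and the other coordinates solve a Skorokhod problem whose matrix is $M^\cB$ without row and column $j$. Up to a scaling of columns, this is the identity minus a nonnegative matrix of spectral radius less than one. Such a problem has a unique solution for every c\`adl\`ag input, and the solution and its regulator are Lipschitz functions of the input in the uniform norm \cite{HR}, \cite[Theorem~7.2]{CY}. In particular, the oscillations of all coordinates are at most a constant times that of the input. We refer to these facts as \emph{local regularity}.

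\begin{thm}[Existence and uniqueness]\label{thm:eu}
For every continuous path $\xi^*$ with $\xi^*(0)=0$ there is exactly one buffer process. It is a measurable function of $\xi^*$.
\end{thm}

\begin{proof}
Let two paths solve \eqref{eq:sp} on the same interval, with regulators $L$ and $L'$, and let $q$ be their difference. We claim that $\sum_i\tau_i|q_i|$ is nonincreasing. Put $y=L-L'$, and let a dot denote the derivative with respect to $d|L+L'|$. At almost every time, $\dot q_i=0$ for all $i$ outside $\cA=\{i:q_i\ne0\}$. By \eqref{eq:schur}, applied to $M^\cB$, we then have $\dot q_\cA=M^\cA\dot y_\cA$. Complementarity gives $\dot y_j\le0$ if $q_j>0$, and $\dot y_j\ge0$ if $q_j<0$. Hence
\[
\sum_{i\in\cA}\tau_i\operatorname{sgn}(q_i)\dot q_i
\le\sum_{j\in\cA}|\dot y_j|\Big(-\tau_jM^\cA_{jj}+\sum_{i\in\cA,\,i\ne j}\tau_i|M^\cA_{ij}|\Big)=0,
\]
which proves the claim. Two buffer processes both tend to zero at the left end of each excursion of $W^*$ above $w^*$, so they coincide.

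For existence, consider an excursion beginning at time $g$. Start at $g+\eta$ with the whole excess at the first bottleneck. Choose a coordinate with the largest $\tau_jQ_j$, solve by local regularity until it has halved, and repeat. The identity $\tau^TQ=W^*-w^*$ is preserved by \eqref{eq:schur}. The oscillation bound shows that the steps cannot accumulate inside the excursion.

By the claim, the solutions started at $g+\eta$ and at any earlier point of the excursion stay within distance $2(W^*(g+\eta)-w^*)$. They therefore converge locally uniformly as $\eta\downarrow0$, and the limit solves \eqref{eq:sp} by local regularity. Set $Q^*=0$ off the excursions. Continuity follows from $\tau^TQ^*=(W^*-w^*)^+$, and measurability from the construction.
\end{proof}

We can now state the main result. Put $z^*=(W^*\wedge w^*)/m$.

\begin{thm}[Diffusion limit]\label{thm:main}
Let the $G_i$ have finite variance, let the systems start empty, and assume \eqref{eq:fclt} and \eqref{eq:pools}. Then, as processes,
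\[
(\hat W^n,\hat Z^n,\hat Q^n)\Rightarrow(W^*,\rho z^*,Q^*).
\]
In particular $\hat X^n\Rightarrow X^*=\rho z^*+Q^*$. No upper bound on the pool sizes is needed here or in Proposition~\ref{prop:collapse}.
\end{thm}

\begin{proof}
Fix $t_0$, and assume until Step 3 that $K_i^n\le c_0n$. By Skorokhod representation, we may suppose that the limits in Lemma~\ref{lem:cpu} and Proposition~\ref{prop:collapse} hold almost surely and uniformly on $[0,t_0]$. Then $\hat\psi^n$ converges to a continuous path $\psi^*$. During an excursion of $W^*$ above $w^*$, both $Y^*$ and $z^*$ are constant, so $\psi^*$ and $\xi^*$ have the same increments there.

Define
\[
\sigma^n(t)=\frac{k^n\Theta^n(n^2t)}{n^2},\qquad
L_i^n(t)=\frac1{n\rho_i}\int_0^{n^2t}(K_i^n-Z_i^n)\,d\Theta^n .
\]
Both are continuous and nondecreasing, and $L_i^n$ increases only when buffer $i$ is empty. Since $dT_i=Z_i\,d\Theta$ and $Me=0$, equation \eqref{eq:balance} becomes
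\begin{equation}\label{eq:scaled}
\hat Q^n=\hat\psi^n-MF^n,\qquad F_i^n=\delta_i^n\sigma^n-L_i^n .
\end{equation}
Let $\Delta$ denote an increment. Uniformly over intervals on which $\hat Q_i^n>0$,
\begin{equation}\label{eq:clock}
(1+\delta_i^n/n)\,\Delta\sigma^n=\frac{\Delta T_i^n(n^2\cdot)}{\rho_in^2}=\Delta t+o(1).
\end{equation}

\emph{Step 1: the buffers in $\cN$ vanish.} Suppose that $\cN$ is nonempty and put $y^n=M_{\cN\cN}^{-1}\hat Q_\cN^n\ge0$. By \eqref{eq:scaled},
\[
y^n=M_{\cN\cN}^{-1}\hat\psi_\cN^n-F_\cN^n+\big(-M_{\cN\cN}^{-1}M_{\cN\cB}\big)F_\cB^n .
\]
The last matrix is nonnegative and $\delta_\cB^n$ is bounded. So, over an interval on which $\hat Q_i^n>0$ with $i\in\cN$,
\[
\Delta y_i^n\le\Delta\big(M_{\cN\cN}^{-1}\hat\psi_\cN^n\big)_i-(\delta_i^n-C)\Delta\sigma^n .
\]
The subtracted term is nonnegative for large $n$. By \eqref{eq:clock}, it tends to infinity uniformly over intervals longer than any fixed $\eta>0$. The first term is bounded, and is small over short intervals because $\psi^*$ is continuous. The jumps of $y^n$ are $o(1)$. Hence, while buffer $i$ is nonempty, $y_i^n$ exceeds its value just before the buffer became nonempty by at most $o(1)$, uniformly.

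Let $g=M_{\cN\cN}^{-1}e>0$. Let $u_n$ be the maximum of $y_i^n(t)/g_i$ over $i\in\cN$ and $t\le t_0$, and let $i$ be an index attaining it. The off-diagonal entries of $M$ are nonpositive. So whenever buffer $i$ is empty,
\[
0=\sum_{j\in\cN}M_{ij}y_j^n\ge M_{ii}y_i^n+u_n\sum_{j\in\cN,\,j\ne i}M_{ij}g_j=M_{ii}(y_i^n-u_ng_i)+u_n .
\]
To reach $u_ng_i$, the coordinate $y_i^n$ must therefore rise by at least $u_n/M_{ii}$ after buffer $i$ was last empty. Thus $u_n\to0$ and $\hat Q_\cN^n\to0$ uniformly.

\emph{Step 2: the bottlenecks.} Apply $\Psi^\cB$ to \eqref{eq:scaled}, and use Step 1 and \eqref{eq:clock}. Uniformly over intervals on which a fixed coordinate $\hat Q_j^n$, $j\in\cB$, is positive,
\begin{equation}\label{eq:local}
\Delta\hat Q_\cB^n=\Psi^\cB\Delta\psi^*-M^\cB\delta_\cB\,\Delta t+M^\cB\Delta L_\cB^n+o(1).
\end{equation}
We check that $\hat Q^n$ is asymptotically equicontinuous. Fix $\eta>0$ and a starting time. If some coordinate in $\cB$ is at least $\eta$, local regularity and \eqref{eq:local} bound the oscillation until that coordinate vanishes. The jumps are $o(1)$. So, for large $n$, the oscillation stays below $\eta/2$ for a period that depends neither on $n$ nor on the starting time. If instead all coordinates are below $\eta$, they stay below $C\eta$ for such a period, because $\tau^T\hat Q^n\to(W^*-w^*)^+$ uniformly.

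Every subsequence thus has a further subsequence converging uniformly to a continuous path. A compact interval in $\{W^*>w^*\}$ can be cut into finitely many pieces, on each of which some coordinate of this path is bounded away from zero. On each piece, local regularity lets us pass to the limit in \eqref{eq:local}, which yields \eqref{eq:sp}. By the uniqueness in Theorem~\ref{thm:eu}, the limit is $Q^*$.

\emph{Step 3: large pools.} Replace $K_i^n$ by $K_i^n\wedge\lfloor c_0n\rfloor$. If $\kappa<c_0$, this changes neither $\kappa$ nor $\delta$. If $\kappa=\infty$, the new value of $\kappa$ is at least $c_0$. In both cases the new limit agrees with the asserted one on the event $\{\sup_{t\le t_0}W^*(t)<mc_0\}$. The two systems agree until some node of the truncated one has $\lfloor c_0n\rfloor$ active threads. By what we have proved, the probability that this happens by time $n^2t_0$ has upper limit at most $\pr(\sup_{t\le t_0}W^*(t)\ge mc_0)$. Now let $c_0\to\infty$.
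\end{proof}

For $\kappa<\infty$, the process $X^*$ lives on the segment from $0$ to $\kappa\rho$, together with an orthant of dimension $\#\cB$ attached at $\kappa\rho$. The next result shows that, for random job sizes, the workload does not determine the position in this orthant.

\begin{prop}[Criterion for collapse]\label{prop:iff}
Consider the Poisson case with $\kappa<\infty$. If $\cB=\{i\}$, then $Q^*=e_i(W^*-w^*)^+/\tau_i$. If $\#\cB\ge2$, $i\in\cB$ and $G_i$ is not deterministic, then $(\tau^T\xi^*,\zeta_i)$ is a nondegenerate planar Brownian motion. In that case $Q_i^*$ has infinite variation on every excursion of $W^*$ above $w^*$, and is not a function of the path $W^*$.
\end{prop}

\begin{proof}
The first claim is part of Definition~\ref{def:Q}. For the second, the covariance matrix of $\xi^*$ is $\diag(\lambda)$ plus \eqref{eq:cov}. Its range contains $\lambda$ and $(I-P^T)e_i$, and hence $Me_i$. The linear map $x\mapsto(\tau^Tx,(\Psi^\cB x)_i)$ sends $\lambda$ to a vector with first entry $1$, and sends $Me_i$ to $(0,M^\cB_{ii})$, where $M_{ii}^\cB>0$. This proves nondegeneracy.

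Write $\zeta_i$ as a multiple of $\tau^T\xi^*$ plus a Brownian motion $\zeta^\perp$ independent of $W^*$. Inside an excursion, $Q_i^*-\zeta_i$ has locally finite variation. So $Q_i^*$ has infinite variation there, and its quadratic covariation with $\zeta^\perp$ is positive. A continuous process that is a function of $W^*$ is independent of $\zeta^\perp$, and has zero covariation with it.
\end{proof}

\section{Steady-state performance approximations}\label{sec:steady}

From now on we consider the Poisson case. By \eqref{eq:m} and \eqref{eq:cov}, $\chi=\tau^T\xi^*$ has drift $-1$ and variance $2m$. Extend $\xi^*$ to negative times, set $W^*(t)=\sup_{u\le t}(\chi(t)-\chi(u))$, and construct $Q^*$ on each excursion. This gives a stationary version, whose marginals we denote by the argument $\infty$. The version started at zero agrees with it once the stationary workload has hit zero.

The variable $W^*(\infty)$ is exponential with mean $m$, so
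\[
p_d:=\pr(W^*(\infty)>w^*)=\exp(-\kappa).
\]
For $\kappa<\infty$, define the share of node $i$ in the waiting work by
\[
\alpha_i=\tau_i\E[Q_i^*(\infty)]/(p_dm).
\]
The shares sum to one and vanish outside $\cB$. If no $G_i$ is deterministic, they are positive on $\cB$ by Proposition~\ref{prop:iff} and stationarity.

Let $V^n$ be the stationary sojourn time. Let $(S,N_1,\dots,N_J)$ be the total requirement and the numbers of visits to the nodes of a typical job, independent of $\xi^*$.

\begin{thm}[Steady state]\label{thm:steady}
In the Poisson case, with finite variances and under \eqref{eq:pools}, we have $X^n(\infty)/n\Rightarrow X^*(\infty)$, and the means converge. Moreover,
\begin{align}
\frac{V^n}{n}&\Rightarrow Sz^*(\infty)+\sum_i\frac{N_iQ_i^*(\infty)}{\gamma_i},\label{eq:V}\\
\frac{\E[V^n]}{n}&\to\E[S]\Big[1-p_d+p_d\,m\sum_{i\in\cB}\frac{\alpha_i}{\tau_i}\Big],\label{eq:EV}
\end{align}
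where the last term is zero if $\kappa=\infty$.
\end{thm}

\begin{proof}
Attach routes and requirements to the jobs, and let $\cW^n$ be the actual remaining work. This is the workload of an $M/G/1$ queue, and the network regenerates when it vanishes. In steady state $\E[\cW^n]=(n-1)m$, and $\cW^n/n$ converges in law to an exponential variable with mean $m$ \cite{Asmussen}. Thus $\cW^n/n$ is uniformly integrable.

\emph{Distributions.} Feed the same jobs to a stationary system and to an empty one. They agree from the moment the first one empties. That moment has mean $n\E[\cW^n]\le n^2m$. So at time $n^2t$ the two laws are within $m/t$ in total variation. Apply Theorem~\ref{thm:main} and let $t\to\infty$. This gives the joint convergence of $Z^n(\infty)/n$ and $Q^n(\infty)/n$.

\emph{Means.} The requirements started at a node after a fixed time are i.i.d. By the Chernoff bound there is an $\eta>0$ such that, for all $x>0$, the first $\lceil x/(2J)\rceil$ of them sum to more than $2\eta x$, except with probability at most $\exp(-\eta x)$. In the stationary system, exclude these exceptional events for every node and for the two times $0$ and $-\eta x$.

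If $|Q(0)|\ge x$, the longest buffer shows that $\cW^n(0)\ge\eta x$. Suppose instead that $|Z(0)|\ge x$. If more than $x/2$ services started in $(-\eta x,0]$, their requirements sum to more than $2\eta x$, so again $\cW^n(0)\ge\eta x$. Otherwise, at least $x/2$ services were in progress throughout this interval. The services already in progress at $-\eta x$ then received at least half of the CPU during it, so $\cW^n(-\eta x)\ge\eta x/2$. Hence, for all pool sizes,
\[
\pr(|X^n(\infty)|\ge2x)\le2\pr(\cW^n\ge\eta x/2)+2J\exp(-\eta x).
\]
So $|X^n(\infty)|/n$ is uniformly integrable and the means converge. Since $\E[z^*(\infty)]=1-p_d$, Little's law gives \eqref{eq:EV}.

\emph{Sojourn times.} Poisson arrivals see time averages. By the coupling above, it suffices to insert a typical job at time $n^2t$ into the system started empty, and to let $n\to\infty$ and then $t\to\infty$. The extra arrival does not affect \eqref{eq:fclt}, and its route and requirements are independent of the state that it finds.

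By Theorem~\ref{thm:main}, the processes $Q^n$, $Z^n$ and $U^n$ change by $o_P(n)$ during the next $O(n)$ time units, and so do $\xi^n$, $\tilde v(B^n)$ and $Y^n$. By \eqref{eq:balance} and $|T^n(u)|=u-Y^n(u)$, the same holds for $T^n(u)-\rho u$, and hence for $B^n(u)-\gamma u$. Each wait at node $i$ therefore lasts $Q_i^n(n^2t-)/\gamma_i+o_P(n)$. A service of size $v$ lasts $v|Z^n(n^2t-)|+o_P(n)$. Summing over the finitely many visits gives \eqref{eq:V}.
\end{proof}

If node 1 is the only bottleneck, then $\alpha_1=1$. Since $(1-1/n)^{k^n}\to p_d$, equation \eqref{eq:EV} then shows that the approximation proposed for general job sizes in \cite[Section~VI]{VZZM} is asymptotically exact. It is enough that $\delta_i^n\to\infty$ for $i\ne1$, however slowly.

\section{Application to thread-pool dimensioning}\label{sec:dim}

For two bottlenecks, the shares are first-passage probabilities of a free Brownian motion. The argument adapts the duality between reflecting and absorbing barriers \cite{Siegmund}.

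\begin{prop}[Two bottlenecks]\label{prop:two}
Consider the Poisson case with $\kappa<\infty$ and $\cB=\{1,2\}$, and let $G_1$ or $G_2$ be non-deterministic. Write $\tau_1\zeta_1=\theta\chi+\chi^\perp$, where $\theta$ is a constant and the Brownian motion $\chi^\perp$ is independent of $\chi$. Let $\eta_1,\eta_2$ be exponential with mean $m$, independent of each other and of $\xi^*$. Then
\begin{equation}\label{eq:race}
\alpha_1=\pr\big(\eta_1+\theta\chi-\chi^\perp\text{ hits $0$ before }\eta_2+(1-\theta)\chi+\chi^\perp\big).
\end{equation}
This is a strictly increasing function of $\delta_2-\delta_1$, with limits $0$ at $-\infty$ and $1$ at $+\infty$.
\end{prop}

\begin{proof}
Use the stationary version and put $q_i=\tau_iQ_i^*$. Condition on $W^*(0)=w^*+w$, and take $x_1,x_2>0$ with $x_1+x_2=w$. For $t\le0$, let $f_i(t)=x_i+\tau_i(\zeta_i(t)-\zeta_i(0))$. Throughout the current excursion, $f_1+f_2=W^*-w^*$.

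A stationary one-dimensional reflected Brownian motion is reversible, and $\chi^\perp$ is independent of it. So, until it leaves the open quadrant, $r\mapsto f(-r)$ has the law of
\[
\big(x_1+\theta\chi-\chi^\perp,\ x_2+(1-\theta)\chi+\chi^\perp\big).
\]
By Proposition~\ref{prop:iff} this motion is nondegenerate, so it does not leave through the origin. Let $h(x_1,x_2)$ be the probability that its first coordinate vanishes first.

Suppose this happens at $r$. Then $q_1(-r)\ge f_1(-r)=0$. On $[-r,0]$ the difference $q_1-f_1$ can decrease only when $q_2=0$, and at such times it equals $f_2>0$. Hence $q_1(0)\ge x_1$. By symmetry, $q_1(0)\le x_1$ if the second coordinate vanishes first. It follows that
\[
\E[q_1(0)\mid W^*(0)=w^*+w]=\int_0^wh(x,w-x)\,dx .
\]
Integrating against $p_dm^{-1}\exp(-w/m)\,dw$ gives \eqref{eq:race}.

The rows of $M^\cB$ sum to zero. So $\delta$ enters \eqref{eq:race} only by adding $\tau_1M_{11}^\cB(\delta_2-\delta_1)$ to the drift of $\chi^\perp$. A larger drift lowers the first path and raises the second, which gives monotonicity and the two limits. Strictness follows because a nondegenerate Brownian motion has full support in path space.
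\end{proof}

\noindent{\bf Example (continued):} In the tandem with $K_2^n=K_1^n+d$ and non-deterministic sizes,
\[
\E[V^n]/n\to1-p_d+p_d\,m(2-\alpha_1).
\]
This limit is strictly decreasing in $d$. Thus a single extra thread at the second node changes the leading order of the mean sojourn time, although both pools have order $n$ threads. For exponential sizes, $m=3/4$, and the limit falls from $1+p_d/2$ to $1-p_d/4$ as $d$ goes from $-\infty$ to $\infty$. The one-bottleneck formula gives only these two extreme values.

Since Theorem~\ref{thm:steady} covers all pool sizes, we can optimize over them. Put $\tau_{\max}=\max_i\tau_i$.

\begin{cor}[Optimal pools]\label{cor:opt}
Consider the Poisson case with a budget $|K^n|\le\bar\kappa n$, where $0<\bar\kappa<\infty$. Then
\[
\lim_{n\to\infty}\min_{K^n}\frac{\E[V^n]}{n}
=\E[S]\min\Big\{\frac m{\tau_{\max}},\ 1+\exp(-\bar\kappa)\Big(\frac m{\tau_{\max}}-1\Big)\Big\}.
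\]
Suppose in addition that $m>\tau_{\max}$ and that no $G_i$ is deterministic. Then a feasible sequence attains this limit if and only if $K^n/n\to\bar\kappa\rho$ and $K_i^n-\rho_ik^n\to\infty$ for every $i$ with $\tau_i<\tau_{\max}$.
\end{cor}

\begin{proof}
We may pass to subsequences that satisfy \eqref{eq:pools}. Since $k^n\le|K^n|$, we have $\kappa\le\bar\kappa$, with equality exactly when $K^n/n\to\bar\kappa\rho$. The limit \eqref{eq:EV} is at least $\E[S](1+p_d(m/\tau_{\max}-1))$. Minimizing over $p_d\in[\exp(-\bar\kappa),1]$ gives the lower bound.

To attain it, choose $j$ with $\tau_j=\tau_{\max}$, and take $K_i^n=\lfloor\rho_i\bar\kappa n\rfloor$ for $i\ne j$. The choices $K_j^n=1$ and $K_j^n=\lfloor\rho_j\bar\kappa n-\sqrt n\rfloor$ give $\cB=\{j\}$, with $\kappa=0$ and $\kappa=\bar\kappa$ respectively.

If $m>\tau_{\max}$, equality holds exactly when $\kappa=\bar\kappa$ and $\alpha_i=0$ whenever $\tau_i<\tau_{\max}$. For non-deterministic sizes, $\alpha_i=0$ is equivalent to $i\notin\cB$.
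\end{proof}

The condition $m>\tau_{\max}$ describes highly variable jobs. In that case, with non-deterministic sizes, the pools must be proportional to the loads to first order, so every optimal design has all nodes tied in the sense of \cite{VZZM}. Yet simply rounding the proportional allocation loses a constant factor, unless all $\tau_i$ are equal. Removing a slowly growing number of threads from a node with the most remaining work recovers the optimum.

\section{Concluding remarks}\label{sec:end}

For all job sizes of finite variance, the active threads of the two-layered network equilibrate on the fast time scale. When there are several bottlenecks, the division of the waiting jobs among them evolves on the same slow scale as the CPU workload. With pools of order $n$, its drift is set by bounded differences in the numbers of threads.

We have kept the job-size distributions fixed and proved the process limit from an empty start. For three or more bottlenecks, the shares $\alpha_i$ are characterized through the stationary buffer process, and we have no formula like \eqref{eq:race}. It would be useful to find one, and to learn whether the maximum principle survives when a thread is held during a call to another pool.

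\end{document}
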